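# A Depth Law for After-Kernel Scaling Exponents in Homogeneous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow with a fixed power-law kernel reduces the loss as $t^{-\beta}$, where $\beta$ can be read from the kernel spectrum and its alignment with the task. Bordelon, Atanasov and Pehlevan (2024) applied this rule to the *after-kernel*, the tangent kernel of a trained network, and found that the network beat the prediction. We prove that homogeneity forces a gap of this kind. We study gradient flow on the square loss for any network whose output is homogeneous of degree $D$ in some of its weights. Examples are bias-free ReLU networks of depth $D$ and, with $D=2$, any backbone followed by a learned gain and a bias-free readout. Suppose that the after-kernel asymptotically follows a power law with exponent $\beta<1$ in the part of its spectrum that corresponds to the current loss. Then, however its amplitude evolves, the loss is at most $t^{-\chi+o(1)}$ with $\chi/(1-\chi)\ge 0.9\,D\beta$. For $D\ge2$ and $\beta\le 3/4$ this gives $\chi>\beta$, and the kernel cannot settle. A version with a local exponent needs no assumption on the spectrum. We also prove the exact law $\chi/(1-\chi)=D\beta/(1-\beta)$ in two settings: along smooth paths of stationary points under weight decay, and for gradient flows whose kernel stays comparable to a fixed power-law kernel scaled by the weights.

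## 1 Introduction

Scaling laws for fixed kernels are well understood. If the eigenvalues decay as $k^{-b}$ and the task power in mode $k$ decays as $k^{-a}$, gradient flow has loss of order $t^{-\beta}$ with $\beta=(a-1)/b$. Bordelon et al. [1] built a dynamical theory of scaling on this fact and confirmed it for linearized networks on image data.

Networks that learn features did not obey their theory. A natural repair is to measure $a$ and $b$ on the after-kernel in place of the initial kernel. They tried this (Section 5.1 and Appendix L of [1]) and reported three observations.

**The after-kernel has a stable power-law shape.** Its spectrum flattens early in training and then changes little. Its norm also changes little.

**The loss falls faster than this shape predicts.** The exponent $(a-1)/b$ of the after-kernel is well below the exponent of the loss.

**The kernel keeps aligning with the task.** Its leading modes capture a growing share of the target.

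They concluded that a full explanation would need a theory of how the kernel evolves. Such a theory seems out of reach for general architectures. We show that the existence of the gap, and a lower bound on its size, can be obtained without one. Euler's identity for homogeneous functions restricts the kernel enough that a power-law shape forces both a faster loss and a drifting amplitude.

Throughout, training is gradient flow on the square loss, except in item 3, and the output is homogeneous of degree $D$ in some of the weights. Our contributions are as follows.

1. With no assumption on the spectrum, we compare the network with ridge regression on its current kernel at one explicit ridge. While the weights grow, the loss falls against the squared weight norm with a log-log slope of at least $0.76\,D$ times the local exponent of the kernel (Theorem 1).
2. If the after-kernel is a power law with exponent $\beta<1$ at the level of the current loss, the loss exponent $\chi$ satisfies $\chi/(1-\chi)\ge0.9\,D\beta$. For $D\ge 2$ and $\beta\le\max\{3/4,1-1/D\}$, the after-kernel strictly underpredicts the exponent, and its amplitude must drift at a polynomial rate (Theorem 2).
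3. Along any smooth path of stationary points under weight decay, the local exponents satisfy $\chi/(1-\chi)=D\beta/(1-\beta)$ exactly (Theorem 3).
4. The same law holds for gradient flow when the kernel keeps its shape up to constants and scales with the weights (Theorem 4). This covers the model of [1] at infinite width and data once its projection is trained. An explicit family of networks shows that the bound in item 2 is within about ten percent of optimal for small $\beta$ (Section 5).

### 1.1 Related Works

After-kernels were studied empirically by Fort et al. [2] and Long [3]. Vyas et al. [4] found that they keep improving and do not reproduce the data scaling of the network. Nikolaou et al. [5] track how training progresses into the spectral tail, and Nakamuta and Teramae [6] analyze how learning changes the local exponents of a representation spectrum.

The closest earlier work is by Bordelon, Atanasov and Pehlevan [7]. Using mean field theory for a linear model with trainable features, they predicted that feature learning raises an exponent $\beta<1$ to $2\beta/(1+\beta)$. Deep linear networks are treated in [8]. That formula is the case $D=2$ of our law, and it is theirs. Their $\beta$ belongs to the initial kernel of a particular model. We show that, with $\beta$ taken from the current kernel, the law is an identity under weight decay for every homogeneous architecture, and that it holds as a bound, with a slightly smaller constant, under gradient flow. Rigorous feature-learning exponents are also known for particular shallow networks with Gaussian inputs [9, 10]. We know of no earlier architecture-independent bound on the loss exponent in terms of the after-kernel.

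Several of our tools are known. The evolution of the weight norm follows from Euler's identity as in [11]. Acceleration by depth in linear networks appears in [12]. Our monotone combination of loss and norm is analogous to the smoothed margin of Lyu and Li [13] for classification. Wojtowytsch and E [14] used the slow growth of the norm to bound the loss from below. Stationary points under weight decay are known to be kernel predictors for their own kernels [15].

## 2 Setup of the Model

**Network.** The network $f_\theta$ and the target $y\neq0$ belong to $H=L^2(\mu)$. Outputs may be vector valued. The measure $\mu$ is either the population, in which case we track the excess test loss with unlimited data, or a training set, in which case we track the training loss. The parameters $\theta=(\theta_1,\theta_2)$ lie in a Hilbert space, and for some $D\ge1$,
$$f_{(c\theta_1,\theta_2)}=c^D f_{(\theta_1,\theta_2)}\qquad(c>0).$$
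Nothing is assumed about the dependence on $\theta_2$. Two examples are:

- A bias-free ReLU network, dense or convolutional, with $D$ weight layers. Here $\theta_1=\theta$.
- Any backbone, including a residual network or a transformer, followed by a normalization layer with learned gain and an untied, bias-free linear readout. Here $\theta_1$ consists of the gain and the readout, and $D=2$. In mean-field scaling, $\|\theta_1\|$ is of order one at initialization, independently of the width.

**Training.** Let $r=y-f$ and $L=\|r\|^2$. The parameters follow $\dot\theta=J^*r$, where $J$ is the Jacobian of $\theta\mapsto f_\theta$. Constant layerwise learning rates can be absorbed by rescaling the parameters. We assume that $\theta$ and $f$ are absolutely continuous and that, at almost every time, $J$ is bounded, $\dot f=J\dot\theta$, and Euler's identity $J(\theta_1,0)=Df$ holds. This is automatic when $\theta\mapsto f_\theta$ is $C^1$. We consider only times with $L>0$.

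**After-kernel.** The after-kernel at time $t$ is $K_t=J_tJ_t^*$. Its task tail and its ridge curve are
$$F_t(\lambda)=\|\mathbf 1_{[0,\lambda]}(K_t)\,y\|^2,\qquad S_t(s)=\langle y,(1+sK_t)^{-1}y\rangle=\min_u\Big\{\|y-J_tu\|^2+\frac{\|u\|^2}{s}\Big\}.$$
The function $F_t$ is the unexplained task power $\|y\|^2(1-C(k))$ of [1], plotted against the eigenvalue $\lambda_k$. The fits $\lambda_k\approx u_tk^{-b}$ and $\|y\|^2(1-C(k))\approx v_tk^{1-a}$ give
$$F_t(\lambda)\approx\omega_t\lambda^\beta,\qquad \beta=\frac{a-1}{b},\qquad \omega_t=v_tu_t^{-\beta}.$$
If this kernel is frozen, gradient flow has loss $\int e^{-2\lambda s}\,dF_t(\lambda)\propto s^{-\beta}$ at time $s$. So $\beta$ is the exponent that the after-kernel predicts. We consider hard tasks, meaning $0<\beta<1$.

**Power-law fits.** We need the fit only where the task tail is comparable to the current loss. We say that it *holds with tolerance $\varepsilon$* at time $t$ if
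$$F_t(\lambda)\le(1+\varepsilon)\Big(\frac{\lambda}{\lambda'}\Big)^{\beta}F_t(\lambda')+\varepsilon L(t)\quad\text{whenever } 0<\lambda\le\lambda' \text{ and } F_t(\lambda')\le \frac{L(t)}{\varepsilon}.\tag{1}$$
This condition is one-sided, does not involve the amplitude, and can hold for a finite network on a finite time interval.

We say that the after-kernel is *asymptotically a power law* with exponent $\beta$ and amplitude $\omega_t>0$ if, for every fixed $M$,
$$F_t(\lambda)=(1+o(1))\,\omega_t\lambda^\beta\quad\text{as }t\to\infty,\ \text{uniformly over }\ \frac{L(t)}{M}\le\omega_t\lambda^\beta\le ML(t).\tag{2}$$
This is an idealization for kernels of unbounded rank. The amplitude may vary arbitrarily, the eigenfunctions may rotate, and the top of the spectrum may contain spikes.

## 3 Three Relations for the Dynamics

Define
$$R=\|\theta_1\|^2,\qquad \rho=\langle f,r\rangle,\qquad V=\langle r,Kr\rangle,\qquad p=\frac{\sqrt{RV}}{D}.$$
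The chain rule and Euler's identity give, at almost every time,
$$\dot f=Kr,\qquad \dot R=2D\rho,\qquad f=K^{1/2}\xi\ \text{ for some }\xi\text{ with }\|\xi\|^2\le \frac{R}{D^2}.\tag{3}$$
The last relation follows from $f=J(\theta_1/D,0)$ and the polar decomposition of $J$. Our results on gradient flow use nothing else about the network. They hold for any $(f,K,R)$ that satisfies (3), with $f$ and $R$ absolutely continuous.

These relations show where depth enters. With a frozen kernel, the squared kernel norm of the predictor grows at rate $2\rho$. In the network it is at most $R/D^2$, which grows at rate $2\rho/D$. The network fits the target while paying $D$ times less in norm, and the kernel must change to allow this.

From (3) and the definitions, for all $s,\lambda>0$,
$$\dot L=-2V,\qquad |\rho|\le p,\qquad \frac{F(\lambda)}{1+s\lambda}\le S(s)\le L+\frac{R}{D^2s}.\tag{4}$$
The following lemma converts two instantaneous inequalities into a scaling law.

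**Lemma 1.** *Let $x,c_0>0$. Suppose that at almost every $t\in[t_0,t_1]$,*
$$p^2\ge xL\rho\qquad\text{and}\qquad p\ge c_0L.\tag{5}$$
*Put $\gamma=Dx$ and $\chi=\gamma/(1+\gamma)$. Then $L^{1/\gamma}R$ is nonincreasing on $[t_0,t_1]$, and*
$$L(t)\le L(t_0)\Big(1+\frac{2c_0^2D^2L(t_0)}{R(t_0)}\,(t-t_0)\Big)^{-\chi}.\tag{6}$$

The bound starts to decay after a time of order $R(t_0)/(D^2L(t_0))$. It is therefore silent during a lazy phase, when $R$ is very large and nearly constant.

The main task is to derive (5) from the kernel and the target. The network's residual is unknown and need not resemble that of any kernel method, so the inequalities must hold for every splitting $y=f+r$. All proofs are in the appendices.

## 4 Results

**A comparison that needs no spectral assumption.** When $p>0$, define the ridge scale and the local exponent of the after-kernel by
$$s_*=\frac1D\sqrt{\frac RV},\qquad \beta_{\rm loc}=-\frac{d\log S(s)}{d\log s}\Big|_{s=s_*}\in[0,1].$$
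Set $\beta_{\rm loc}=0$ when $p=0$. For an exact power law $F(\lambda)=\omega\lambda^\beta$ we would have $\beta_{\rm loc}=\beta$.

**Theorem 1.** *Assume (3). At almost every time with $\dot R>0$, the slope $\Gamma=-d\log L/d\log R$ satisfies*
$$\Big|\frac{S(s_*)}{L}-1\Big|\le\frac{\Gamma}{D}\qquad\text{and}\qquad \Gamma\ge\frac{4}{3\sqrt3}\,D\,\beta_{\rm loc}.$$
*If $\beta_{\rm loc}\ge\beta>0$ almost everywhere on $[t_0,t_1]$, then Lemma 1 applies with $x=4\beta/(3\sqrt3)$ and $c_0=\beta/5$. The resulting $\chi$ exceeds $\beta$ whenever $\beta<1-3\sqrt3/(4D)$.*

When $\Gamma/D$ is small, the after-kernel thus gives the value of the loss accurately, while its local exponent is smaller than $\Gamma$ by a factor of order $D$ or more. Every quantity in the theorem can be computed from one checkpoint.

**Power-law after-kernels underpredict the exponent.** For $0<\beta<1$, define
$$x(\beta)=\max_{0<\varphi\le\pi/2}\ 4\sin\varphi\,\tan\frac{\beta\varphi}{2}\,\Big(\cos\varphi+\sin\varphi\,\tan\frac{\beta\varphi}{2}\Big).\tag{7}$$
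Taking $\varphi=1$ shows that $x(\beta)\ge0.9\beta+0.7\beta^2$.

**Theorem 2.** *Assume (3), and let $0<\beta<1$.*

*(a) There are $\varepsilon_0,c_0,c_1>0$, depending only on $\beta$, with the following property. If the fit (1) holds with tolerance $\varepsilon\le\varepsilon_0$ almost everywhere on $[t_0,t_1]$, then Lemma 1 applies with this $c_0$ and with $x=x(\beta)-c_1\varepsilon^{1-\beta}>0$.*

*(b) If the after-kernel is asymptotically a power law in the sense of (2), then*
$$L(t)\le t^{-\chi+o(1)},\qquad\text{where}\qquad \frac{\chi}{1-\chi}=D\,x(\beta)\ge0.9\,D\beta .$$

*(c) If in addition $D\ge2$ and $\beta\le\max\{3/4,\,1-1/D\}$, then $\chi>\beta$ and*
$$\omega_t\le t^{-(\chi-\beta)+o(1)}.$$

For small $\beta$, the guaranteed exponent is about $0.9\,D$ times the predicted one. For example, $\beta=0.075$ gives $\chi>0.125$ when $D=2$, and $\chi>0.22$ when $D=4$.

**The kernel cannot settle.** Part (c) says that the amplitude $\omega_t=v_tu_t^{-\beta}$ must vanish at a polynomial rate. Either the eigenvalue scale $u_t$ grows or the task tail $v_t$ shrinks. If $u_t$ stays bounded, as the stable spectrum and norm in [1] suggest, then $v_t\le t^{-(\chi-\beta)+o(1)}$. Task power must then leave the fitted tail for the leading modes. Under the hypotheses of Theorem 2(c), the first observation in Section 1 therefore implies the other two.

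**An exact law under weight decay.** Now let the inverse weight decay $s$ play the role of time. Consider the objective
$$\Phi_s(\theta)=\|y-f_\theta\|^2+\frac{\|\theta_1\|^2}{Ds}.$$

**Theorem 3.** *Let $\theta\mapsto f_\theta$ be $C^1$, and let $\theta(s)$ be a $C^1$ path of stationary points of $\Phi_s$ with $L,R>0$. Put $\chi_{\rm loc}=-d\log\Phi_s(\theta(s))/d\log s$. Then $s_*=s$ and*
$$\frac{\chi_{\rm loc}}{1-\chi_{\rm loc}}=D\,\frac{\beta_{\rm loc}}{1-\beta_{\rm loc}}.$$
*If $\beta_{\rm loc}\to\beta\in(0,1)$ as $s\to\infty$, then $L=s^{-\chi_D+o(1)}$, where*
$$\chi_D=\frac{D\beta}{1+(D-1)\beta}.\tag{8}$$

The stationary points need not be minimizers, and the network is otherwise arbitrary.

**An exact law under gradient flow.** The exponent (8) also governs gradient flow when the kernel grows with the weights without changing shape. Here constant-factor bounds suffice.

**Theorem 4.** *Assume (3) and $\inf_tR(t)>0$. Let $K_\star$ be a fixed bounded positive semidefinite operator whose task tail satisfies $F_\star(\lambda)\asymp\lambda^\beta$ on $(0,1]$, with $0<\beta<1$. Suppose that for constants $c,c'>0$ and all $t$,*
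$$c\,R^{D-1}K_\star\preceq K_t\preceq c'R^{D-1}K_\star.\tag{9}$$
*Then, for $t\ge1$,*
$$L(t)\asymp t^{-\chi_D},\qquad R(t)\asymp t^{1-\chi_D}.$$
*Each individual after-kernel has $F_t(\lambda)\asymp_t\lambda^\beta$ as $\lambda\to0$, and so predicts the exponent $\beta$.*

## 5 Tests on Solvable Networks

We verify the hypotheses in three families. All use the Gaussian features $\psi\sim\mathcal N(0,\Lambda)$ of [1], with $\lambda_k=k^{-b}$, task power $k^{-a}$, $b>1$, and $\beta=(a-1)/b\in(0,1)$. Training uses the population loss.

**Proposition 5.** *Theorem 4 applies, with $K_\star=\Lambda$, to each of the following networks.*

1. *The student of [1] with both its projection and its readout trained, in the infinite-width mean-field limit from standard Gaussian initialization. Here $D=2$.*
2. *For every integer $D\ge2$, the linear network $f=c_2\cdots c_D\,w\cdot\psi$ started from $c_i=1$ and $w=0$.*
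3. *For every $D=2^m$ with $m\ge1$, an explicit homogeneous polynomial network with $K_t=D^2R^{D-1}\Lambda$ exactly. This network also satisfies (2).*

In each family the loss has exponent $\chi_D$, while the kernel at every checkpoint predicts the smaller exponent $\beta$. The first family gives a rigorous instance of the exponent predicted in [7].

The third family shows that the hypothesis of Theorem 2 can be met. It also shows that $x(\beta)$ cannot be replaced by anything larger than $\beta/(1-\beta)$ at those depths. The linear dependence on $D$ is therefore correct, and as $\beta\to0$ the constant $0.9$ cannot be raised above $1$.

## 6 Conclusion

For gradient flow in a homogeneous network, a power-law after-kernel on a sufficiently hard task cannot predict the loss exponent once $D\ge 2$. The discrepancy grows with $D$, and it forces the kernel to keep changing. This gives an architecture-independent mechanism for the gap observed in [1].

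The results have limits. We take the shape of the after-kernel as given, and do not explain its early flattening. We have not run experiments or checked our hypotheses on the network used in [1]. Theorems 1 and 2 bound the loss only from above, and they take effect only when the homogeneous weights have had time to grow. We do not treat cross-entropy, finite step sizes, or the dependence on width that a compute-optimal law would need. It remains open whether $x(\beta)$ can be raised to $\beta/(1-\beta)$ for gradient flow in general.

## A Integrating the Instantaneous Inequalities

**Proof of Lemma 1.** Since $RV=D^2p^2$, relations (3) and (4) give
$$\frac{d}{dt}\big(L^{1/\gamma}R\big)=L^{1/\gamma}\Big(2D\rho-\frac{2RV}{\gamma L}\Big)=2DL^{1/\gamma}\Big(\rho-\frac{p^2}{xL}\Big)\le0 .$$
Write $L_0=L(t_0)$ and $R_0=R(t_0)$. Then $R\le R_0(L_0/L)^{1/\gamma}$. In particular $R_0>0$, since otherwise $p$ would vanish, contrary to (5). Next,
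$$-\dot L=\frac{2D^2p^2}{R}\ge\frac{2c_0^2D^2}{R_0}\,L_0^{-1/\gamma}L^{2+1/\gamma}.$$
Because $1/\chi=1+1/\gamma$, this says
$$\frac{d}{dt}\Big(\frac{L_0}{L}\Big)^{1/\chi}\ge\frac{2c_0^2D^2L_0}{\chi R_0}.$$
Integrating and using $\chi<1$ gives (6). ∎

## B The Local Exponent

**Proof of Theorem 1.** Fix a time with $p>0$. On $H\oplus\mathbb R$, define $\tilde J(\zeta,z)=\sqrt{s_*}\,K^{1/2}\zeta$. Put
$$v=\tilde J^*r,\qquad w=(\xi/\sqrt{s_*},\,z_0),$$
where $z_0$ is chosen so that $\|w\|^2=R/(D^2s_*)$. This is possible by (3). Then
$$\tilde Jw=f,\qquad \|v\|^2=\|w\|^2=p,\qquad\langle v,w\rangle=\rho .$$

We have $S(s_*)=\min_u\{\|y-\tilde Ju\|^2+\|u\|^2\}$. Writing $u=w+e$, the objective becomes
$$L+p-2\langle v-w,e\rangle+\langle e,(1+\tilde J^*\tilde J)e\rangle .$$
Let $T=(1+\tilde J^*\tilde J)^{-1}$, so that $0\preceq T\preceq1$. The minimizer and the minimum are
$$\hat u=\frac{v+w}{2}+(2T-1)\frac{v-w}{2},\qquad S(s_*)=L+p-\langle v-w,T(v-w)\rangle .$$
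Since $\|v\pm w\|^2=2(p\pm\rho)$ and $\|2T-1\|\le1$,
$$L+2\rho-p\le S(s_*)\le L+p,\qquad \|\hat u\|^2\le p+\sqrt{p^2-\rho^2}.\tag{10}$$

Differentiating the ridge curve gives
$$\beta_{\rm loc}\,S(s_*)=\langle y,s_*K(1+s_*K)^{-2}y\rangle=\|\hat u\|^2 .$$
Put $\kappa=\rho/p\in[-1,1]$. Then (10) yields
$$\frac{\beta_{\rm loc}L}{p}\le1+\sqrt{1-\kappa^2}+\beta_{\rm loc}(1-2\kappa).\tag{11}$$
The right side is at most $5$, so $p\ge\beta_{\rm loc}L/5$.

If $\kappa>0$, multiply (11) by $\kappa$:
$$\frac{\beta_{\rm loc}L\rho}{p^2}\le\kappa\big(1+\sqrt{1-\kappa^2}\big)+\beta_{\rm loc}\,\kappa(1-2\kappa).$$
For $\kappa\ge1/2$, the second term is nonpositive and the first is at most $3\sqrt3/4$. For $\kappa<1/2$, the sum is at most $1+1/8<3\sqrt3/4$. Hence
$$p^2\ge\frac{4\beta_{\rm loc}}{3\sqrt3}\,L\rho ,$$
which is also trivially true when $\rho\le0$. This proves (5) with the stated constants.

If $\dot R>0$, then $0<\rho\le p$ and
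$$\Gamma=\frac{2V}{L}\cdot\frac{R}{2D\rho}=\frac{Dp^2}{L\rho}\ge\frac{Dp}{L}.$$
The lower bound on $\Gamma$ follows. Also (10) gives $|S(s_*)-L|\le p\le L\Gamma/D$. Finally, $\chi>\beta$ is equivalent to $Dx>\beta/(1-\beta)$, which gives the stated range of $\beta$. ∎

## C Power-Law After-Kernels

In this appendix, $O(\cdot)$ constants depend only on $\beta$.

### C.1 An Inequality Valid for Every Residual

Let $\varphi$ attain the maximum in (7). Put
$$\tau=\tan\frac{\beta\varphi}{2},\qquad A=2\tau\sin\varphi,\qquad B=A+2\cos\varphi,\qquad E=1-\frac{B^2}{4}.$$
Then $AB=x(\beta)$. The half-angle formulas give
$$A=(1+\tau^2)\sin\varphi\,\sin\beta\varphi,\qquad E=(1+\tau^2)\sin\varphi\,\sin\big((1-\beta)\varphi\big).\tag{12}$$
In particular $E>0$ and $0<A,B<2$. Define
$$\Delta(\lambda)=\lambda^2+2\lambda\cos\varphi+1,\qquad q(\lambda)=\frac{E\lambda-A}{\Delta(\lambda)} .$$

**Lemma 6.** *If $K\succeq0$ is bounded, $f=K^{1/2}\xi$ and $r=y-f$, then*
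$$\langle r,Kr\rangle+\|\xi\|^2-A\|r\|^2-B\langle f,r\rangle\ge\langle y,q(K)y\rangle .$$

*Proof.* Since $B-A=2\cos\varphi$, the left side equals
$$\langle y,(K-A)y\rangle-2\big\langle y,K^{1/2}(K-A+B/2)\,\xi\big\rangle+\langle\xi,\Delta(K)\xi\rangle .$$
We have $\Delta\ge1$ on $[0,\infty)$. Minimizing over $\xi$ gives the quadratic form in $y$ of the function
$$(\lambda-A)-\frac{\lambda(\lambda-A+B/2)^2}{\Delta(\lambda)}=\frac{\lambda-A-\lambda B^2/4}{\Delta(\lambda)}=q(\lambda).\qquad∎$$

The constants were chosen so that $q$ integrates to zero against the power law. We use the classical integral
$$\int_0^\infty\frac{\lambda^{z-1}\,d\lambda}{\Delta(\lambda)}=\frac{\pi\sin((1-z)\varphi)}{\sin(\pi z)\sin\varphi}\qquad(0<z<2,\ z\ne1).$$
Taking $z=\beta+1$ and $z=\beta$, and using (12),
$$\int_0^\infty q(\lambda)\lambda^{\beta-1}d\lambda=\frac{\pi\,\big[E\sin\beta\varphi-A\sin((1-\beta)\varphi)\big]}{\sin(\pi\beta)\sin\varphi}=0 .$$
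Since $q(\lambda)=O(1/\lambda)$ at infinity and $\beta<1$, integration by parts gives
$$\int_0^\infty q'(\lambda)\,\lambda^\beta\,d\lambda=0.\tag{13}$$
Moreover,
$$q'(\lambda)=\frac{-E\lambda^2+2A\lambda+E+2A\cos\varphi}{\Delta(\lambda)^2}.$$
So there is $\lambda_1>0$ with $q'>0$ on $[0,\lambda_1)$ and $q'<0$ on $(\lambda_1,\infty)$. Also $q'=O(\lambda^{-2})$ at infinity.

### C.2 Proof of Theorem 2(a)

Fix a time at which (1) and (3) hold. If $p\ge5L$, then $p^2\ge5L\rho$. Since $AB<4$, both inequalities in (5) then hold for any $c_0\le5$. So assume $p<5L$.

For $s>0$, put
$$p_s=\frac12\Big(sV+\frac{R}{D^2s}\Big).$$
Then $\inf_sp_s=p$. Take any $s$ with $p_s\le5L$, and replace $(K,\xi)$ by $(sK,\xi/\sqrt s)$. Condition (1) is unchanged by this rescaling. Let $F$ denote the task tail of the rescaled kernel. Lemma 6 and $q(\infty)=0$ give
$$2p_s-AL-B\rho\ge\int_{[0,\infty)} q\,dF=-\int_0^\infty q'(\lambda)F(\lambda)\,d\lambda.\tag{14}$$

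By (4),
$$F(\lambda)\le(1+\lambda)(L+2p_s)\le11(1+\lambda)L.$$
Set $W=1/(22\varepsilon)$, and take $\varepsilon_0$ small enough that $W\ge\max\{1,\lambda_1\}$. Then $F\le L/\varepsilon$ on $[0,W]$, so (1) applies on this interval. Write
$$F_1=F(\lambda_1)=O(L),\qquad G(\lambda)=F(\lambda)-F_1(\lambda/\lambda_1)^\beta .$$
By (13), we may replace $F$ by $G$ in the last integral of (14). We bound $G$ on three intervals.

- On $(0,\lambda_1]$, where $q'\ge0$, condition (1) for the pair $(\lambda,\lambda_1)$ gives $G\le\varepsilon(F_1+L)$.
- On $(\lambda_1,W]$, where $q'\le0$, condition (1) for the pair $(\lambda_1,\lambda)$ gives $G\ge-\varepsilon(F_1+L)(\lambda/\lambda_1)^\beta$.
- On $(W,\infty)$, where $q'\le0$, we use $G\ge-F_1(\lambda/\lambda_1)^\beta$.

Since $|q'|\lambda^\beta=O(\lambda^{\beta-2})$ at infinity, these bounds give
$$-\int_0^\infty q'G\,d\lambda\ge-O\big(\varepsilon+W^{\beta-1}\big)L\ge-c_2\,\varepsilon^{1-\beta}L$$
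for some $c_2=c_2(\beta)$. Taking the infimum over $s$ in (14),
$$2p\ge A'L+B\rho,\qquad A'=A-c_2\varepsilon^{1-\beta}.\tag{15}$$

Decrease $\varepsilon_0$ so that $A'\ge A/2$. Since $\rho\ge-p$ and $B<2$, inequality (15) gives $p\ge AL/8$. If $\rho>0$, the arithmetic-geometric mean inequality applied to (15) gives $p^2\ge A'BL\rho$. This is (5) with $c_0=A/8$ and $x=x(\beta)-Bc_2\varepsilon^{1-\beta}$. ∎

### C.3 Proof of Theorem 2(b)

We check that (2) implies (1) for each fixed $\varepsilon\in(0,1)$ and all large $t$. Use (2) with $M=2/\varepsilon$, and let $\lambda\le\lambda'$ with $F_t(\lambda')\le L/\varepsilon$. Since $F_t$ is nondecreasing, $\omega_t\lambda'^\beta\le ML$.

If $\omega_t\lambda^\beta\le L/M$, then $F_t(\lambda)\le(1+o(1))L/M\le\varepsilon L$. Otherwise both points lie in the range of (2), and $F_t(\lambda)=(1+o(1))(\lambda/\lambda')^\beta F_t(\lambda')$. In both cases (1) holds.

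Now apply part (a) with $\varepsilon$ arbitrarily small. For every $0<\chi'<\chi$, and $\gamma'=\chi'/(1-\chi')$, there is a constant $C$ such that for large $t$,
$$L\le Ct^{-\chi'},\qquad R\le CL^{-1/\gamma'}.\tag{16}$$
This proves the rate. For the lower bound on $x(\beta)$, take $\varphi=1$ in (7) and use $\tan z\ge z$:
$$x(\beta)\ge\beta\sin2+\beta^2\sin^21\ge0.9\beta+0.7\beta^2.\qquad∎$$

### C.4 Proof of Theorem 2(c)

To show $\chi>\beta$, we need $Dx(\beta)(1-\beta)/\beta>1$. This quantity is at least $D(0.9+0.7\beta)(1-\beta)$, which is concave in $\beta$. For $D\ge2$, that lower bound exceeds $1$ at $\beta=0$, at $\beta=0.6$, and at $\beta=1-1/D$. This settles all $\beta\le\max\{0.6,\,1-1/D\}$.

For $0.6\le\beta\le0.75$, take $\varphi=\pi/2$ in (7). Using $\tan z\ge z(1+z^2/3)$ with $z=\pi\beta/4\ge0.47$,
$$\frac{Dx(\beta)(1-\beta)}{\beta}\ge\frac{8(1-\beta)}{\beta}\tan^2\frac{\pi\beta}{4}\ge\frac{\pi^2}{2}\cdot1.15\cdot\frac{3}{16}>1 .$$

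For the amplitude, define $\lambda$ by $\omega_t\lambda^\beta=8L$. For large $t$, (2) gives $F_t(\lambda)\ge4L$. Taking $s=1/\lambda$ in (4) gives $F_t(\lambda)\le2L+2\lambda R/D^2$. Hence $\lambda\ge D^2L/R$. By (16), for any $\chi'\in(\beta,\chi)$,
$$\omega_t\le8L^{1-\beta}(R/D^2)^\beta\le C'L^{1-\beta/\chi'}\le C''t^{-(\chi'-\beta)}.\qquad∎$$

## D Weight Decay

**Proof of Theorem 3.** Stationarity means $J^*r=(\theta_1,0)/(Ds)$. Hence $V=R/(Ds)^2$ and $s_*=s$. Applying $J$ and Euler's identity gives $sKr=f$, that is, $r=(1+sK)^{-1}y$.

Put $n=R/(D^2s)$. Then $\langle f,r\rangle=sV=n$. Therefore
$$S(s)=\langle y,r\rangle=L+n,\qquad \beta_{\rm loc}=\frac{sV}{S(s)}=\frac{n}{L+n}.$$
On the other hand, $\Phi_s(\theta(s))=L+Dn$. By stationarity, only the explicit dependence on $s$ contributes to its derivative, so $d\Phi_s/d\log s=-Dn$. Thus
$$\chi_{\rm loc}=\frac{Dn}{L+Dn}.$$
Both sides of the claimed identity equal $Dn/L$.

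If $\beta_{\rm loc}\to\beta$, then $\chi_{\rm loc}\to\chi_D$. Integrating gives $\Phi_s=s^{-\chi_D+o(1)}$, and $L=(1-\chi_{\rm loc})\Phi_s$. ∎

## E Kernels That Scale With the Weights

**Proof of Theorem 4.** Put $\gamma=D\beta/(1-\beta)$. Then $1/\beta=1+D/\gamma$ and $1/\chi_D=1+1/\gamma$. Constants may depend on the hypotheses and the initial state, but not on time.

Since $\beta<1$, the ridge curve of $K_\star$ satisfies $S_\star(\sigma)\asymp\sigma^{-\beta}$ for $\sigma\ge1$, and $S_\star(\sigma)\lesssim\sigma^{-\beta}$ for all $\sigma>0$. Inversion reverses the operator order, so (9) gives
$$S_\star(c'R^{D-1}s)\le S_t(s)\le S_\star(cR^{D-1}s).\tag{17}$$

*Step 1: $L\gtrsim R^{-\gamma}$.* By (4) and (17), $\sigma^{-\beta}\lesssim L+R^D/\sigma$ for $\sigma\ge1$. Choose $\sigma=(MR^D)^{1/(1-\beta)}$ with $M$ a large constant. Then $\sigma\ge1$, because $\inf R>0$, and $R^D/\sigma=\sigma^{-\beta}/M$. This term can be absorbed on the left, which proves the claim.

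*Step 2: a lower bound on the speed.* By Cauchy-Schwarz, for every $s>0$,
$$(L+\rho)^2=\langle y,r\rangle^2\le S_t(s)\,(L+sV).$$
If $V=0$, letting $s\to\infty$ gives $\rho=-L$, which contradicts $|\rho|\le p=0$. So $V>0$. Take $s=L/V$ and put $U=V/R^{D-1}$. By (17),
$$(L+\rho)^2\lesssim L^{1-\beta}U^\beta.\tag{18}$$
If $\rho\ge-L/2$, this gives $U\gtrsim L^{1+1/\beta}$. If $\rho<-L/2$, then $|\rho|\le p$ gives $V\gtrsim L^2/R$.

*Step 3: $R\lesssim L^{-1/\gamma}$.* When $\rho>0$, inequality (18) and the lower bound on $U$ give
$$\rho\lesssim U\cdot L^{(1-\beta)/2}U^{\beta/2-1}\lesssim UL^{-1/\beta}.$$
Therefore, whatever the sign of $\rho$,
$$\frac{d}{dt}R^D=2D^2R^{D-1}\rho\lesssim VL^{-1/\beta}=-\tfrac12\dot L\,L^{-1/\beta}.$$
Integrating, and using $L\le L(0)$, gives $R^D\lesssim L^{1-1/\beta}=L^{-D/\gamma}$. With Step 1, we have $R\asymp L^{-1/\gamma}$.

*Step 4: the rate.* Substituting $R\asymp L^{-1/\gamma}$ into either case of Step 2 gives $V\gtrsim L^{2+1/\gamma}$. Hence $L\lesssim t^{-\chi_D}$.

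For the reverse bound, fix a large constant $M$. For large $t$, choose $t'<t$ with $L(t')=ML(t)$. Since $R\asymp L^{-1/\gamma}$ and $M$ is large,
$$\sqrt{R(t)}-\sqrt{R(t')}\gtrsim L(t)^{-1/(2\gamma)}.$$
On the other hand, $|d\sqrt R/dt|=D|\rho|/\sqrt R\le\sqrt V$. By Cauchy-Schwarz, the same difference is at most $\sqrt{tML(t)/2}$. Thus $t\gtrsim L(t)^{-1/\chi_D}$. The estimate for $R$ follows from $\chi_D/\gamma=1-\chi_D$.

*Step 5: frozen kernels.* Fix $t$. By (17), $S_t(s)\asymp_ts^{-\beta}$ for large $s$. Then (4) gives $F_t(\lambda)\lesssim_t\lambda^\beta$. Splitting the spectrum above $M/s$ into dyadic intervals,
$$S_t(s)\le F_t(M/s)+\sum_{j\ge0}\frac{F_t(2^{j+1}M/s)}{2^jM}\le F_t(M/s)+O_t(M^{\beta-1})\,s^{-\beta}.$$
For large $M$, this gives the matching lower bound on $F_t$. ∎

## F Solvable Networks

**Proof of Proposition 5.** Identify the linear function $w\cdot\psi$ with $\Lambda^{1/2}w\in\ell^2$. The target is then a vector with $y_k^2=k^{-a}$, and
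$$F_\star(\lambda)\sim\frac{\lambda^\beta}{a-1}\qquad(\lambda\to0).$$
Write $g=\Lambda^{1/2}r$. The flows below exist for all time, since their vector fields are Lipschitz on bounded sets and $\sqrt{R(t)}\le\sqrt{R(0)}+\sqrt{tL(0)/2}$.

### F.1 The Trained Projection

A neuron has readout weight $c$ and input weights $u$, initially independent standard Gaussians. The network is $f=w\cdot\psi$ with $w=\mathbb E[cu]$. The mean-field flow is $\dot c=u\cdot g$ and $\dot u=cg$. With $q=\mathbb Ec^2$ and $\Sigma=\mathbb E[uu^\top]$, it closes as
$$\dot w=(\Sigma+q)g,\qquad \dot q=2w\cdot g,\qquad\dot\Sigma=wg^\top+gw^\top,$$
starting from $(w,q,\Sigma)=(0,1,I)$. The kernel is $K=\Lambda^{1/2}(\Sigma+q)\Lambda^{1/2}$.

As in the finite-width reduction of [16], the solution satisfies
$$q=\sqrt{1+\|w\|^2},\qquad \Sigma=I+\frac{ww^\top}{1+q}.$$
To verify this, substitute these expressions into the equation for $w$. They give $(\Sigma+q)w=2qw$, hence $\dot q=2w\cdot g$. They also give
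$$\frac{d}{dt}\frac{w}{\sqrt{1+q}}=\sqrt{1+q}\;g,$$
which is equivalent to the equation for $\Sigma$. Uniqueness completes the check.

Set $R=2q\ge2$. Then $\dot R=4\rho$, and
$$w^\top(\Sigma+q)^{-1}w=\frac{q^2-1}{2q}\le\frac R4 .$$
So (3) holds with $D=2$, even though the initial input weights have infinite norm. Finally, $q\Lambda\preceq K\preceq2q\Lambda$, which is (9).

### F.2 The Deep Chain

By symmetry, all $c_i$ equal a common value $c$. Euler's identity in each layer shows that $c^2-\|w\|^2=1$ is conserved. Hence $R=Dc^2-1\asymp c^2\ge1$. The kernel is
$$K=c^{2(D-1)}\Lambda+(D-1)\,c^{2(D-2)}\Lambda^{1/2}ww^\top\Lambda^{1/2}.$$
It lies between $c^{2(D-1)}\Lambda$ and $Dc^{2(D-1)}\Lambda$, which is (9).

### F.3 A Network Whose Kernel Keeps Its Shape Exactly

We use the classical quadratic maps built from anticommuting matrices [17]. Let $\mathcal H$ have an orthonormal basis $e_S$ indexed by the finite sets $S\subset\mathbb N$. Define
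$$P_ke_S=(-1)^{|\{i\in S:\,i<k\}|}\,e_{S\triangle\{k\}} .$$
These are anticommuting symmetric involutions. So for $h\in\ell^2$, the operator $P_h=\sum_kh_kP_k$ satisfies $P_h^2=\|h\|^2$. The quadratic map $Q(\theta)=(\langle\theta,P_k\theta\rangle)_k$ therefore obeys
$$\|Q(\theta)\|\le\|\theta\|^2,\qquad dQ(\theta)^*h=2P_h\theta,\qquad dQ(\theta)\,dQ(\theta)^*=4\|\theta\|^2 I.$$

Identify $\ell^2$ with $\mathcal H$ isometrically. Put $\theta^{(0)}=\theta$ and $\theta^{(i+1)}=Q(\theta^{(i)})$, and let $f=\theta^{(m)}\cdot\psi$. This network is homogeneous of degree $D=2^m$, and the chain rule gives
$$K=4^m\prod_{i<m}\|\theta^{(i)}\|^2\;\Lambda .$$

Under gradient flow, $\dot\theta^{(i)}=dQ(\theta^{(i)})^*h_i$ for some vector $h_i$. Both $\|\theta^{(i)}\|^4$ and $\|\theta^{(i+1)}\|^2$ then have derivative $8\|\theta^{(i)}\|^2\langle\theta^{(i+1)},h_i\rangle$. Their difference is conserved.

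Initialize at $\theta^{(m-1)}=e_\emptyset$, so that $\theta^{(m)}=0$. For $i<m-1$, working downward, choose $\theta^{(i)}$ to be a unit vector fixed by the involution $P_{\theta^{(i+1)}}$. Then $\langle Q(\theta^{(i)}),\theta^{(i+1)}\rangle=1$ and $\|Q(\theta^{(i)})\|\le1$, so $Q(\theta^{(i)})=\theta^{(i+1)}$ as required. The conservation laws now give
$$\|\theta^{(i)}\|^2=R^{2^i}\quad(i<m),\qquad R^D=1+\|\theta^{(m)}\|^2 .$$
Therefore $R\ge1$ and $K=D^2R^{D-1}\Lambda$, so Theorem 4 applies.

Finally, $F_t(\lambda)=F_\star\big(\lambda/(D^2R^{D-1})\big)$. Since $L\to0$, condition (2) holds with amplitude $\omega_t=(D^2R^{D-1})^{-\beta}/(a-1)$. ∎
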